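# How Deep Is Infinitely Deep? The Mixing Exponent of Compositional GPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional Gaussian process (GP) prior applies independent Gaussian random maps of $\mathbb R^d$ one after another. For the radial basis function (RBF) kernel with bandwidth below a threshold $r_c(d)$, Kozdoba and Mannor proved that the joint law of the outputs at $n$ distinct inputs converges in total variation as the depth grows. They left the rate open.

We determine, up to logarithmic factors, the depth at which this convergence takes place. For every $d\ge1$, every $r<r_c(d)$ and every set of $n$ inputs with minimal separation $\Delta\le 1$, the distance to the limit is at most $\varepsilon$ after
$$O\big(\log(1/\Delta)+n^{1/(d+1)}(\log n)^2\log(n/\varepsilon)\big)$$
layers. The term $\log(1/\Delta)$ is necessary. The exponent $1/(d+1)$ is exact: for any $n$ inputs in a bounded region, the distance is still $1-O(1/n)$ after $n^{1/(d+1)}(\log n)^{1/3}$ layers.

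## 1 Introduction

A Bayesian model fitted to $n$ observations uses its prior through the joint law of the function values at $n$ inputs. If a deep prior has an infinite-depth limit, that limit can stand in for a finite model only once these $n$-point laws are close. The depth required should therefore be known as a function of the size of the data set. We find this function for compositions of GPs.

**The $n$-point chain.** Let $G_0,G_1,\dots:\mathbb R^d\to\mathbb R^d$ be independent random maps whose coordinates are independent centred GPs with kernel $\exp(-|x-y|^2/2r^2)$. Feeding $z=(z_1,\dots,z_n)$ through these layers defines a Markov chain on $(\mathbb R^d)^n$. Write $P^t(z,\cdot)$ for its law after $t$ layers. Kozdoba and Mannor [14] identified the threshold
$$r_c(d)=\sqrt2\,e^{\psi(d/2)/2},$$
where $\psi$ is the digamma function. Above it, the distances between the points tend to zero. Below it, their main theorem says that $P^t(z,\cdot)$ tends in total variation (TV) to a non-degenerate law $\pi_n$ whenever the $z_j$ are distinct. Their first open problem asks for a rate, preferably uniform in $z$.

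**The mixing depth.** We show that convergence takes $n^{1/(d+1)}$ layers, up to logarithms, throughout the regime $r<r_c(d)$. No genericity of the inputs is needed. They may, for example, lie on a line or on a grid. In a bounded region their geometry enters our bounds only through an additive delay of order $\log(1/\Delta)$.

**Where the exponent comes from.** A heuristic count suggests the answer. Following a point through $t$ layers requires each layer to precision about $e^{-t}$. At that precision an RBF layer on a bounded region has about $t^d$ coefficients. The composition thus has about $t^{d+1}$ parameters, and it should not look stationary at many more points than that.

This count is easily turned into a lower bound. For the upper bound we must show that the coefficients of different layers move the outputs in independent directions, whatever the starting configuration. That is the main work of the paper.

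**Summary of contributions.** We prove (i) a non-asymptotic form of the convergence theorem of [14], explicit in $n$, $z$ and the accuracy; and (ii) lower bounds showing that its exponent in $n$ and its dependence on $z$ are optimal. The proof of (i) includes a Remez-type inequality for the random measures produced by the layers, which does not require those measures to have densities.

**Organization.** Section 2 discusses earlier work and credits the ideas we borrow. Section 3 sets notation and states the results we cite. Section 4 gives the theorems with proof sketches, and Section 5 lists what remains open. Complete proofs are in Appendix A.

## 2 Previous Work

**Deep Gaussian processes.** The model is due to Damianou and Lawrence [7]. Its degeneration at large depth was studied by Duvenaud et al. [10], Dunlop et al. [9] and Tong and Choi [18]. Perlino et al. [16] consider deep GPs on directed acyclic graphs.

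**Iterated random functions and stochastic flows.** Curien and Konstantopoulos [6] and Casse and Marckert [5] obtained limits of the finite-dimensional laws of iterated Brownian and stable processes. For stochastic flows, Baxendale and Stroock [3] used negative powers of the distance to show that a positive Lyapunov exponent separates pairs of points. Dolgopyat, Kaloshin and Koralov [8] proved exponential mixing of the two-point motion, deduced equidistribution of measures of finite energy, and studied the $n$-point motion for fixed $n$. Lemma A.1 below adapts these ideas.

For fixed $n$, a geometric rate is a routine consequence of such a drift estimate and Harris' theorem [13]. That route relies on a minorisation constant that deteriorates with $n$. What is new here is the dependence on $n$.

**Rank bounds and parametrisations.** Obtaining smoothness of a law from the derivative with respect to the noise is the basic idea of Malliavin calculus. To bound the rank of that derivative we use a regularised form of the radial isotropic position of Barthe [2] and Forster [12]. Rescaling followed by a second-moment rank bound is familiar from Sylvester–Gallai theorems [1, 11]. The three successive bases in Lemma A.7 imitate the sparse connectivity certificates of Nagamochi and Ibaraki [15]. We also use the Yomdin–Gromov lemma in the form proved by Binyamini and Novikov [4]. Following it by Taylor approximation on small boxes is standard, as in [17].

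**On the composition class.** The closest work is [14], from which we take the threshold, the recursion for pairwise distances, and the limit laws with their de Finetti representation. We know of no earlier bound on the mixing depth of this chain with explicit dependence on $n$.

## 3 Notation and preliminaries

Throughout, $d\ge1$ and $0<r<r_c(d)$ are fixed. Positive constants $c,C$ depend only on $d$ and $r$ and may change from line to line. Constants $C_k$ and $C_q$ may also depend on $k$ and $q$. Put $F_{s,t}=G_{t-1}\circ\dots\circ G_s$ and $F_t=F_{0,t}$. For a tuple $z$ of distinct points let
$$\Delta(z)=\min\big(1,\min_{i\ne j}|z_i-z_j|\big),\qquad t_{\rm mix}(z,\varepsilon)=\min\{t:\|P^t(z,\cdot)-\pi_n\|_{\rm TV}\le\varepsilon\}.$$
The TV distance to $\pi_n$ is non-increasing in $t$.

We realise each layer as the series
$$G(x)=\sum_{\mathbf a\in\mathbb N_0^d}g_{\mathbf a}e_{\mathbf a}(x),\qquad e_{\mathbf a}(x)=e^{-x\cdot x/2r^2}\frac{x^{\mathbf a}}{r^{|\mathbf a|}\sqrt{\mathbf a!}},\tag{1}$$
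with independent $g_{\mathbf a}\sim\mathcal N(0,I_d)$. It extends to an entire function on $\mathbb C^d$, and its law is invariant under real translations. For real $x$, the matrix $DG(x)$ has independent $\mathcal N(0,r^{-2})$ entries.

For a matrix $X$, we write $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms, and $s_{\min}(X)=\min_{|w|=1}|X^\top w|$. The projection onto the orthogonal complement of a subspace $E$ is $\Pi_E^\perp$.

We use three published results.

- **The limit** [14]. The chain on $n$-tuples of distinct points has a unique invariant law $\pi_n$. These laws are exchangeable and consistent, so $\pi_n=\mathbb E\,\mathsf M^{\otimes n}$ for a random probability measure $\mathsf M$ on $\mathbb R^d$.
- **Harris' theorem** [13, Theorems 1.2 and 3.2]. Suppose a Markov kernel satisfies $PV\le\beta V+b$ for a finite function $V\ge0$ and constants $\beta<1$, $b<\infty$. Suppose also that, on each sublevel set of $V$, the measures $P(x,\cdot)$ dominate a common non-zero measure. Then there is a unique invariant law $\pi$, it integrates $V$, and $\|P^t(x,\cdot)-\pi\|_{\rm TV}\le C'\beta_1^t(1+V(x))$ for some $C'<\infty$ and $\beta_1<1$.
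- **The algebraic lemma** (a special case of [4, Theorem 1]). Let $k\ge1$. The zero set in $[0,1]^d$ of a non-zero polynomial of degree at most $D\ge1$ is covered by the images of at most $C(d)D^{C(d)}k^d$ maps $(0,1)^{d-1}\to[0,1]^d$. Each coordinate $\varphi$ of each map satisfies $|\partial^{\mathbf a}\varphi|\le\mathbf a!$ for $|\mathbf a|\le k$.

## 4 Results

**Theorem 4.1 (Depth sufficient for convergence).** *Let $r<r_c(d)$. There is $C=C(d,r)$ such that, for all $n\ge2$, all $z\in(\mathbb R^d)^n$ with distinct entries and all $\varepsilon\in(0,1)$,*
$$t_{\rm mix}(z,\varepsilon)\le C\log\frac1{\Delta(z)}+C\,n^{1/(d+1)}(\log n)^2\log\frac n\varepsilon .$$

**Theorem 4.2 (Depth necessary for convergence).** *Let $r<r_c(d)$ and let $z$ have $n\ge2$ distinct entries.*

*(i) If $\max_{i,j}|z_i-z_j|\le\log n$ and $t\le n^{1/(d+1)}(\log n)^{1/3}$, then $\|P^t(z,\cdot)-\pi_n\|_{\rm TV}\ge1-C/n$.*

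*(ii) If $t\le c\log(1/\Delta(z))$, then $\|P^t(z,\cdot)-\pi_n\|_{\rm TV}\ge1-C\Delta(z)^c$.*

Together the two theorems give the following.

**Corollary 4.3 (The mixing exponent).** *For all large $n$ and every configuration $z$ of $n$ distinct points of diameter at most $\log n$,*
$$c\Big(\log\frac1{\Delta(z)}+n^{\frac1{d+1}}(\log n)^{1/3}\Big)\le t_{\rm mix}(z,\tfrac14)\le C\Big(\log\frac1{\Delta(z)}+n^{\frac1{d+1}}(\log n)^{3}\Big).$$

**Remark 4.4.** Theorem 4.2(ii) rules out a rate that is uniform over all initial states. Theorem 4.1 shows that the delay $\log(1/\Delta)$ is the only obstruction to uniformity.

**Sketch: lower bound.** At small depth the output lies, with high probability, in a union of few very small boxes. Under $\pi_n$ the points are conditionally independent with a law of positive dimension, so they miss this union.

**Sketch: one block has high rank.** Take a block of $m\approx n^{1/(d+1)}\log n$ layers. Let $\Phi(x)$ be the derivative of its output at $x$ with respect to its coefficients of degree at most $m$. Proposition A.4 says that, for every subspace of dimension up to $n(\log n)^{1/4}$, the rows of $\Phi(x)$ are independent modulo that subspace for most $x$. To prove it we follow a short arc of inputs. On the arc, all earlier layers together contribute little rank, by analyticity. A few layers later the arc has spread out, and the next layer contributes rank of order $m^d$.

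**Sketch: from typical points to all configurations.** Stack the matrices $\Phi$ of the $n$ points, and suppose the result has approximate corank $q$. We set aside at most $3q$ points so that the remaining points, together with any two of those set aside, can be perturbed independently. Subsequent layers amplify these perturbations. The remaining points then behave as independent samples, and those set aside as pairwise independent samples. This is enough to halve the expected corank. After $O(\log n)$ repetitions the corank vanishes, and one more repetition erases the initial state.

## 5 Conclusions and Future Work

Below the threshold, a compositional RBF prior of depth $t$ agrees with its infinite-depth limit on about $t^{d+1}$ polynomially separated inputs in a bounded region, and not on substantially more.

Three questions remain. First, our bounds differ by a factor $(\log n)^{8/3}$, and we do not know the exact order or whether there is a cutoff. Second, our constants are not explicit in $d$ and $r$, so they say nothing about the slowdown as $r\uparrow r_c(d)$. Third, both bounds use analyticity of the layers, and kernels of finite smoothness may behave differently.

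## A Proofs

Unless stated otherwise, $n$ is large in terms of $d$ and $r$. A quantity is *negligible* if it is $O(n^{-b})$ for every $b$. Set
$$m=\lceil n^{1/(d+1)}\log n\rceil,\quad \Lambda=n^m,\quad M=\binom{m+d}{d},\quad N=n(\log n)^{1/4},\quad \mathbb B=\{x\in\mathbb R^d:|x|\le\log n\}.$$
Let $e(x)=(e_{\mathbf a}(x))_{|\mathbf a|\le m}\in\mathbb R^M$. The suprema of measures below involve sets defined by strict inequalities, so they can be taken over countable families. Minimisers and optimal couplings are always chosen measurably.

### A.1 Two-point estimates and tame layers

Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^d$. Since $\mathbb E\log(r/\chi)=\log(r/r_c(d))<0$, we can fix $\alpha\in(0,1)$ such that
$$\beta:=\mathbb E(r/\chi)^\alpha<1 .$$
Write $\mathcal I(\mu)=\iint|x-y|^{-\alpha}\,d\mu\,d\mu$. Let $W$ be the transport distance for the cost $\min(1,|x-y|)$.

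**Lemma A.1.** *(a) For $x\neq y$, the distance $v_t=|F_t(x)-F_t(y)|$ satisfies $\mathbb E v_t^{-\alpha}\le\beta^tv_0^{-\alpha}+C$. Also $\int|x-y|^{-\alpha}d\pi_2\le C$.*

*(b) For probability measures $\mu,\nu$ and $t\ge1$,*
$$\mathbb E\,W(F_{t*}\mu,F_{t*}\nu)\le Ce^{-ct}\big(1+\mathcal I(\mu)+\mathcal I(\nu)\big).$$

*Proof.* The variable $v_1$ has the law of $\chi\sqrt{2(1-e^{-v_0^2/2r^2})}$. From $1-e^{-u}\ge u/(1+u)$ we get
$$\mathbb Ev_1^{-\alpha}\le\mathbb E\chi^{-\alpha}\big((r/v_0)^\alpha+1\big)=\beta v_0^{-\alpha}+C,$$
and this iterates.

On a sublevel set of $|x-y|^{-\alpha}$, the one-step laws of the pair are centred Gaussians whose covariance eigenvalues lie in a compact subset of $(0,\infty)$. They therefore dominate a common non-zero measure. Harris' theorem gives the rest of (a), and
$$\|P^t((x,y),\cdot)-\pi_2\|_{\rm TV}\le C\beta_1^t(1+|x-y|^{-\alpha}).$$

For (b), assume both energies are finite. The kernel $|x-y|^{-\alpha}$ is positive definite, so $\mathcal I(\mu+\nu)\le2\mathcal I(\mu)+2\mathcal I(\nu)$. Since $\mu-\nu$ has total mass zero, every Borel set $O$ satisfies
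$$\mathbb E\big[(F_{t*}(\mu-\nu)(O))^2\big]=\iint\big(P^t((x,y),O\times O)-\pi_2(O\times O)\big)\,d(\mu-\nu)^{\otimes2}\le C\beta_1^t\big(1+\mathcal I(\mu)+\mathcal I(\nu)\big).$$
Divide $[-j,j]^d$ into cubes of side $1/j$ and match as much mass as possible within each cube. Every $F_t(x)$ is standard Gaussian, so the expected mass outside $[-j,j]^d$ is at most $C/j$. Hence
$$\mathbb EW\le C/j+Cj^{2d}\beta_1^{t/2}\big(1+\mathcal I(\mu)+\mathcal I(\nu)\big)^{1/2}.$$
Take $j=\lceil e^{ct}\rceil$ with $c$ small. ∎

Call a layer *tame* if $|G(\zeta)|\le\frac12\log n$ for all $\zeta\in\mathbb C^d$ within distance $2$ of $\mathbb B$. By Fernique's theorem, the supremum of $|G|$ over the complex ball of radius $3$ has Gaussian tails. Translation invariance and a union bound over $C(\log n)^d$ balls show that a layer is tame except with probability $e^{-c(\log n)^2}$, which is negligible.

A tame layer maps $\mathbb B$ into itself. By Cauchy's estimates, its first two derivatives are at most $C\log n$ within complex distance $1$ of $\mathbb B$.

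### A.2 A Remez-type inequality

Fix an integer $k\ge1$ and $R\in(0,1)$. A *patch* is the image of $[-1,1]^{d-1}$ under a polynomial map into $\mathbb R^d$ of degree less than $k$, whose constant coefficient has norm at most $1/R$ and whose other coefficients have norm at most $1$. For $d=1$ a patch is a point. Write $\Sigma^R$ for the open $R$-neighbourhood of a patch $\Sigma$.

**Lemma A.2.** *There are $c_0,C_0>0$, independent of $k$, with the following property. If $R\le R_0(k)$, $\mu$ is a probability measure and $t\ge C_0\log((1+\mathcal I(\mu))/R)$, then*
$$\mathbb E\sup_\Sigma F_{t*}\mu(\Sigma^R)\le R^{c_0}.$$

*Proof. Step 1: separated points.* Suppose $x_1,\dots,x_q$ have mutual distances at least $\vartheta$, where $\vartheta\le1$. We claim that
$$(G(x_j))_{j\le q}\text{ has a density bounded by }C_q\vartheta^{-dq^2}.\tag{2}$$
Let $\mathsf K$ be the kernel matrix of the points. Fix $j$ and translate so that $x_j=0$. The function
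$$e^{-|x|^2/2r^2}\prod_{l\ne j}\big(1-\langle x,x_l\rangle/|x_l|^2\big)$$
equals $1$ at $x_j$ and $0$ at the other points. Its coefficient vector in the basis $(e_{\mathbf a})$ has norm at most $C_q\vartheta^{-q}$. Cauchy–Schwarz gives $|w_j|\le C_q\vartheta^{-q}(w^\top\mathsf Kw)^{1/2}$ for all $w\in\mathbb R^q$. Thus $\mathsf K\succeq C_q^{-1}\vartheta^{2q}I$, which proves (2).

*Step 2: local injectivity.* Put
$$\Xi_i(x)=2\big(1+\|G_i\|_{C^2(B(x,1))}+\|DG_i(x)^{-1}\|\big).$$
Along a trajectory, the variables $\Xi_i(F_ix)$ are i.i.d. Their square roots are integrable, because $\mathbb P(\|DG(x)^{-1}\|>u)\le C/u$. By Markov's inequality there is $C_1\ge1$ such that a product of $s$ of them exceeds $e^{C_1s}$ with probability at most $e^{-s}$.

If $|x-x'|\le\Xi_i(x)^{-2}$, Taylor's formula shows that $G_i$ changes this distance by a factor between $\Xi_i(x)^{-1}$ and $\Xi_i(x)$. Now let $F'$ be a composition of consecutive layers, and suppose the product of the $\Xi_i$ along the trajectory of $y$ is at most $L$. Induction over the layers gives
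$$|y-y'|\le L^{-2}\ \Longrightarrow\ |F'(y)-F'(y')|\ge|y-y'|/L.\tag{3}$$

*Step 3: three small quantities.* For small $R$, rounding coefficients gives a family of at most $R^{-K}$ patches, with $K=K(k)$ an integer, such that every $\Sigma^R$ lies in the $2R$-neighbourhood of a member. Each such neighbourhood is covered by $C_kR^{1-d}$ balls of radius $R$. Set
$$q=4K,\quad \ell=8dq,\quad u=\Big\lfloor\frac{\log(1/R)}{16dC_1\ell}\Big\rfloor,\quad s=\ell u,\quad \vartheta=e^{-u},\quad L=e^{C_1s},$$
and $t_h=t-hu$ for $1\le h\le\ell$. For small $R$ we have $u\ge1$, and
$$L^{4d}\le R^{-1/4},\qquad \vartheta^{-dq^2}\le R^{-q/8},\qquad e^{-s}\le C_kR^{1/(16dC_1)}.$$
Choose $C_0$ so that the hypothesis on $t$ implies $t\ge s$ and $\beta^{t-s}\mathcal I(\mu)\le1$. This does not involve $k$, since $s\le\log(1/R)$.

Call $x$ *good* if $\prod_{i=t-s}^{t-1}\Xi_i(F_ix)\le L$. Define three random masses.

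- $p_1$ is the $\mu$-mass of the points that are not good.
- $p_2$ is the $\mu^{\otimes2}$-mass of the pairs that are within $\sqrt d\,\vartheta$ of each other at every time $t_h$.
- $p_3$ is the $\mu^{\otimes q}$-mass of the $q$-tuples of good points that are $\vartheta$-separated at some time $t_h$ and lie in a common $\Sigma^R$ at time $t$.

Step 2 gives $\mathbb Ep_1\le e^{-s}$.

For $p_2$, let $c_1=\min(\alpha,\log(1/\beta))$. If $v_0\le\sqrt d\,\vartheta$, Lemma A.1(a) gives $\mathbb Ev_u^{-\alpha}\le Ce^{-c_1u}v_0^{-\alpha}$. Bound the indicator at time $t_1$ by $C\vartheta^\alpha v_{t_1}^{-\alpha}$, and apply this inequality $\ell-1$ times. The result is
$$\mathbb Ep_2\le C_ke^{-c_1s}\big(\beta^{t-s}\mathcal I(\mu)+C\big)\le C_ke^{-c_1s}.$$

For $p_3$, fix $h$ and condition on all layers except $G_{t_h}$. Let $F'=F_{t_h+1,t}$. At time $t_h+1$, good points lie in the set $\mathcal G$ of those $y$ with $|y|\le L$ whose product of $\Xi_i$ along $F'$ is at most $L$. This set does not depend on $G_{t_h}$.

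Cover $\mathcal G$ by $CL^{3d}$ cubes of diameter $L^{-2}$. By (3), the part of $\mathcal G$ that $F'$ maps into a given ball of radius $R$ has volume at most $CL^{3d}(LR)^d$. The part mapped into the $2R$-neighbourhood of a given patch therefore has volume at most $C_kR^{3/4}$. By (2), and a union bound over $h$ and the family of patches,
$$\mathbb Ep_3\le C_kR^{-q/8}R^{-q/4}R^{3q/4}=C_kR^{3q/8}.$$

*Step 4: a deterministic dichotomy.* Fix $\Sigma$. Let $B$ be the set of good points in $F_t^{-1}(\Sigma^R)$, suppose $b=\mu(B)>0$, and put $\mu_B=\mu(\cdot\mid B)$. Tile $\mathbb R^d$ by cubes of side $\vartheta$. Call a cube *light* at time $t_h$ if its $F_{t_h*}\mu_B$-mass is at most $\omega=1/(4\ell q3^d)$.

Suppose that at some time $t_h$ the light cubes carry mass at least $1/(2\ell)$. Choose $q$ points in turn, each in a light cube that neither equals nor touches an earlier one. Each choice has mass at least $1/(2\ell)-q3^d\omega=1/(4\ell)$. Hence $p_3\ge(b/4\ell)^q$.

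Otherwise, at least half of $\mu_B$ avoids the light cubes at all $\ell$ times. These points follow at most $\omega^{-\ell}$ different sequences of cubes. By Cauchy–Schwarz, $p_2\ge b^2\omega^\ell/4$.

In both cases,
$$F_{t*}\mu(\Sigma^R)\le p_1+C_kp_2^{1/2}+C_kp_3^{1/q},$$
and the right side does not depend on $\Sigma$. By Jensen's inequality its expectation is at most $C_kR^{2c_0}$, for some $c_0>0$ independent of $k$. This is at most $R^{c_0}$ for small $R$. ∎

**Lemma A.3 (Remez-type inequality).** *There is a constant $A_1$ such that the following holds for every probability measure $\mu$ and every $t\ge C\log(n+\mathcal I(\mu))$. With probability at least $1-n^{-7}$, the measure $\nu=F_{t*}\mu$ satisfies*
$$\nu\{x\in\mathbb B:|\langle b,e(x)\rangle|<\Lambda^{-A_1}\}\le n^{-6}\quad\text{for all unit vectors }b\in\mathbb R^M.\tag{4}$$

*Proof.* Fix $k=\lceil4d/c_0\rceil$, and put $R=n^{-A}$ with $A\ge1$ to be chosen. Write $\langle b,e(x)\rangle=e^{-|x|^2/2r^2}f(x)$. The polynomial $f$ has degree at most $m$. By (1), the sum $\|f\|_1$ of the absolute values of its coefficients is at least $1/\Lambda$.

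For $x\in\mathbb B$,
$$\|f\|_1\le(CR^{-1}\log n)^m\sup_{|y-x|\le R/2}|f(y)|.$$
To see this, expand $f$ in products of Chebyshev polynomials on the cube inscribed in that ball. There are at most $2^{dm}$ terms, and each has coefficient at most $2^d\sup|f|$. Each basis polynomial has $\|\cdot\|_1\le(CR^{-1}\log n)^m$ in the original variables.

Consequently, every such ball contains a point where $|f|>h:=\Lambda^{-A-2}$. Put $A_1=A+3$. If $x$ belongs to the set in (4), then $|f(x)|<h$, because $e^{|x|^2/2r^2}\le\Lambda$. By continuity, $x$ is within $R/2$ of
$$\{f^2=h^2\}\cap[-2\log n,2\log n]^d.$$

The polynomial $f^2-h^2$ is non-zero. After rescaling, the algebraic lemma covers this set by $C_km^C$ charts whose derivatives up to order $k$ are at most $C_k\log n$. Divide the domain of each chart into cubes of side $1/\lceil R^{-2/k}\rceil$. On each cube, replace the chart by its Taylor polynomial of degree $k-1$. The error is at most $C_kR^2\log n<R/2$. After rescaling the cube to $[-1,1]^{d-1}$, the non-constant coefficients are at most $C_kR^{2/k}\log n\le1$, so the image is a patch.

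The set in (4) is therefore covered by $C_kn^CR^{-2d/k}\le C_kn^CR^{-c_0/2}$ sets $\Sigma^R$. By Lemma A.2, the expected supremum over $b$ of its mass is at most $C_kn^CR^{c_0/2}$. Choose $A$ to make this at most $n^{-13}$, and apply Markov's inequality. ∎

### A.3 The rank of one block

Let $1\le g\le n$ be an integer, to be fixed in Section A.5. A *round* consists of $g+m$ consecutive layers, which we number from $0$. The first $g$ layers form the *gap*, with composition $F=F_g$. The last $m$ form the *block*. A round is tame if all its layers are.

For $\theta=(\theta_i)_{g\le i<g+m}$ with $\theta_i\in\mathbb R^{d\times M}$, let $H^\theta$ be the composition of the block with each $G_i$ replaced by $G_i+\theta_ie(\cdot)$. Thus $\theta\in\mathbb R^p$, where $p=dmM$ satisfies $dn\le p\le n^2$. Define
$$\Phi(x)=D_\theta H^\theta(x)\big|_{\theta=0}\in\mathbb R^{d\times p}.$$
On $\mathbb R^d$ we have $|e|\le1$, and differentiating the kernel shows that the first two derivatives of $e$ are at most $C$. In a tame round with $|\theta|\le1$, the perturbed layers therefore preserve $\mathbb B$. The chain rule gives
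$$\|D_{(x,\theta)}H\|,\ \|D^2_{(x,\theta)}H\|\le m(C\log n)^{2m}\le\Lambda\qquad\text{on }\mathbb B\times\{|\theta|\le1\}.\tag{5}$$

Fix a unit vector $\mathbf u$ and put $\gamma_i(\tau)=F_i(\tau\mathbf u)$. From now on, $\mu$ is the random measure $(\gamma_g)_*\mathrm{Leb}_{[0,1)}$, where $\mathrm{Leb}_I$ denotes the uniform law on $I$.

**Proposition A.4.** *There is $A_2\ge2$, independent of $g$, such that the following holds with $\eta=\Lambda^{-A_2}$. For a tame round set*
$$\mathcal D=\sup_{\dim E\le N}\mu\{x:s_{\min}(\Phi(x)\Pi_E^\perp)<\eta\},$$
*and set $\mathcal D=1$ otherwise. Then $\mathbb E\mathcal D\le n^{-5}$.*

*Proof.* Put $\kappa=\exp(-(\log n)^{5/4})$. Call a dyadic interval $I\subset[0,1)$ *$k$-regular* if both of the following hold:

- for all $i\le k$, the map $\gamma_i$ sends the complex disc of radius $|I|/\kappa$ about the midpoint of $I$ to within distance $1$ of $\mathbb B$;
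- $\mathcal I((\gamma_k)_*\mathrm{Leb}_I)\le\kappa^{-2}$.

This property depends only on $G_0,\dots,G_{k-1}$.

*Step 1: for $k\le2n$, each $\tau_0\in[0,1)$ lies in a $k$-regular interval with probability at least $1-n^{-7}$.*

Let $J_{j,i}=DF_{j,i}(\gamma_j(\tau_0))$, a product of independent Gaussian matrices, and let $D_i=|J_{0,i}\mathbf u|$. The ratios $D_{i+1}/D_i$ are independent copies of $\chi/r$. Hence $\mathbb E(D_j/D_i)^\alpha\le1$ for $j\le i$.

For $j\ge1$, the direction of $J_{0,j}\mathbf u$ is uniform and independent of $J_{j,i}$. So $D_i/(\|J_{j,i}\|D_j)$ stochastically dominates the absolute value of one coordinate of a uniform unit vector.

Take a large constant $a$. By a union bound, with probability at least $1-n^{-7}$ the first $k$ layers are tame and, for $j\le i\le k$,
$$D_j\le n^aD_i\quad(j\ge0),\qquad \|J_{j,i}\|D_j\le n^aD_i\quad(j\ge1).$$
In particular $\|J_{j+1,i}\|D_j\le n^{2a}D_i$ for $j<i$. On this event put $\rho=n^{-3a-3}/D_k$. Then $\rho D_j\le n^{-2a-3}$ for all $j\le k$, and in particular $\rho\le1$.

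For complex $|\tau|\le\rho$, let $\delta_i=\gamma_i(\tau_0+\tau)-\gamma_i(\tau_0)$. We show by induction that
$$|\delta_i-\tau J_{0,i}\mathbf u|\le\rho D_i/10\qquad(i\le k).\tag{6}$$
If (6) holds for all $j<i$, then $|\delta_j|\le2\rho D_j\le1$. Tameness gives $|\delta_{j+1}-J_{j,j+1}\delta_j|\le n|\delta_j|^2$. The left side of (6) is therefore at most
$$\sum_{j<i}\|J_{j+1,i}\|\cdot4n\rho^2D_j^2\le4in\cdot n^{2a}\rho D_i\cdot n^{-2a-3}\le8\rho D_i/n,$$
which proves (6).

By Cauchy's estimate, $|\gamma_k'(\tau_0+\tau)-J_{0,k}\mathbf u|\le D_k/5$ for $|\tau|\le\rho/2$. Take the dyadic interval $I\ni\tau_0$ with $\kappa\rho/4<|I|\le\kappa\rho/2$. The first regularity condition follows from $|\delta_i|\le1$. On $I$ we have $|\gamma_k(\tau)-\gamma_k(\tau')|\ge D_k|\tau-\tau'|/2$. So the energy is at most $C(D_k|I|)^{-\alpha}\le\kappa^{-2}$.

*Step 2: rich intervals.* Set $s=\lceil(\log n)^{3/2}\rceil$ and $\ell=\lfloor m/(s+1)\rfloor$. For $1\le h\le\ell$ put
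$$k_h=g+(h-1)(s+1),\qquad i_h=k_h+s.$$
The maximal $k_h$-regular intervals are disjoint. Call one of them *rich at stage $h$* if $(\gamma_{i_h})_*\mathrm{Leb}_I$ satisfies (4). Since $s\ge C\log(n+\kappa^{-2})$, Lemma A.3 applies. Given the first $k_h$ layers, each of these intervals is rich with probability at least $1-n^{-7}$.

Let $\mathcal X$ be the set of $\tau$ that lie in a rich interval at every stage and satisfy $\|DG_i(\gamma_i(\tau))^{-1}\|\le n^8$ for every layer $i$ of the block. Then
$$\mathbb E\,\mathrm{Leb}([0,1)\setminus\mathcal X)\le2\ell n^{-7}+Cmn^{-8}\le n^{-6}.$$
It remains to prove that, in a tame round and for every $E$ with $\dim E\le N$, the set
$$B=\{\tau\in\mathcal X:s_{\min}(\Phi(\gamma_g(\tau))\Pi_E^\perp)<\eta\}$$
has measure at most $n^{-6}$.

Suppose not. For each $\tau\in B$, choose a unit vector $w(\tau)\in\mathbb R^d$ such that
$$\varphi(\tau)=\Phi(\gamma_g(\tau))^\top w(\tau)$$
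is within $\eta$ of $E$. At each stage $h$ there is a rich interval $I_h$ in which $B$ has relative measure greater than $n^{-6}$.

We will twice use the following fact, obtained by multiplying singular values.

(∗) If a matrix with $j$ rows has norm at most $\Lambda^2$, and the product of its $j$ singular values is at least $\Lambda^{-Aj}$, then at least half of them are at least $\Lambda^{-2A-2}$.

The constants in the rest of the proof do not depend on $A_2$.

*Step 3: layer $i_h$ has high rank on $B\cap I_h$.* Choose $\tau_1,\dots,\tau_M\in B\cap I_h$ in turn, so that $e(\gamma_{i_h}(\tau_j))$ is at distance at least $\Lambda^{-A_1}$ from the span of its predecessors. This is possible by (4), applied to a unit vector $b$ orthogonal to that span.

The $\theta_{i_h}$-component of $\varphi(\tau)$ is the matrix
$$\big(J^\top w(\tau)\big)\,e(\gamma_{i_h}(\tau))^\top,\qquad J=DF_{i_h+1,g+m}(\gamma_{i_h+1}(\tau)).$$
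On $\mathcal X$ we have $|J^\top w(\tau)|\ge\Lambda^{-8}$. So each of the $M$ components is at distance at least $\Lambda^{-A_1-8}$ from the span of its predecessors. The product of these distances is the product of the singular values of the matrix having the components as rows. By (∗), that matrix has at least $M/2$ singular values of size at least $\Lambda^{-C}$.

*Step 4: the earlier layers have low rank on $I_h$.* The components of $\varphi(\tau)$ in the layers $g\le i<k_h$ have the form $\Psi(\tau)^\top\tilde w(\tau)$, with $|\tilde w(\tau)|\le\Lambda$. Here $\Psi(\tau)$ is the derivative of the position at time $k_h$ with respect to the parameters of those layers. It has $d$ rows.

The matrix $\Psi$ is holomorphic on the disc of radius $|I_h|/\kappa$. It is bounded there by $\Lambda$, by regularity, tameness and the inequality $|e(\zeta)|^2\le\exp(2|\mathrm{Im}\,\zeta|^2/r^2)$.

Put $D=\lfloor m/4d\rfloor$. On $I_h$, the first $D$ terms of the Taylor series approximate $\Psi$ to within $2\Lambda\kappa^D$. So the components in question lie within $2\Lambda^2\kappa^D$ of a fixed subspace of dimension at most $dD\le M/4$. Note that $\kappa^D$ is eventually smaller than every fixed power of $1/\Lambda$.

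*Step 5: a triangular matrix.* By Steps 3 and 4, there is a subspace $\mathcal V_h\subset\mathbb R^M$ of dimension at least $M/2-M/4$ with the following property. For every unit $v\in\mathcal V_h$, the vector $\sum_jv_j\varphi(\tau_j)$ has

- $\theta_{i_h}$-component of norm at least $\Lambda^{-C}$, and
- components in the layers before $k_h$ of total norm at most $2\sqrt M\Lambda^2\kappa^D$.

Let $X$ have these vectors as rows, for all $h$ and for $v$ running through an orthonormal basis of $\mathcal V_h$. Its number of rows is
$$N_0\ge\ell M/4\ge cm^{d+1}/s\ge cn(\log n)^{1/2}>2N.$$

Replace the small earlier components by zero to obtain a matrix $X_0$. Restricted to the columns of the layers $i_1,\dots,i_\ell$, it is block triangular, and each diagonal block has $s_{\min}\ge\Lambda^{-C}$. Projecting each group of columns onto the row space of its diagonal block gives a square block triangular matrix. Its determinant shows that the product of the singular values of $X_0$ is at least $\Lambda^{-CN_0}$.

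By (∗) and the smallness of $X-X_0$, the matrix $X$ has more than $N$ singular values of size at least $\Lambda^{-C'}$. But every row of $X$ is within $\sqrt M\eta$ of $E$, so $X$ is within $n^2\eta$ of a matrix of rank at most $N$. For $A_2=C'+2$ this is a contradiction. ∎

### A.4 Three auxiliary lemmas

From now on set
$$L=\eta^{-18},\qquad \sigma=L^{-7},\qquad \delta=\sigma/L.$$
These are all fixed powers of $\Lambda$.

**Lemma A.5 (Linearisation).** *Let $f:\mathbb R^p\to\mathbb R^j$ be $C^1$, let $b\in\mathbb R^j$, and let $A$ be a $j\times p$ matrix with $s_{\min}(A)\ge1/L$. Suppose that $|f(0)-b|\le\sigma^2$, and that $\|Df(\theta)-A\|\le L^3\sigma$ for $|\theta|\le L\sigma$. If $\zeta\sim\mathcal N(0,I_p)$, then the laws of $f(\sigma\zeta)$ and $b+\sigma A\zeta$ are within $C/L$ in TV.*

*Proof.* Let $A^+$ be a right inverse of $A$ with norm at most $L$. Put
$$\Theta(\zeta)=\zeta+\sigma^{-1}A^+\big(f(\sigma\zeta)-b-\sigma A\zeta\big),$$
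so that $f(\sigma\zeta)=b+\sigma A\Theta(\zeta)$.

On the ball $|\zeta|\le L$ we have $\|D\Theta-I\|\le L^{-3}$ and $|\Theta(\zeta)-\zeta|\le2L^{-2}$. So $\Theta$ is injective there. Since $p\le L$, the standard Gaussian density $\phi$ satisfies $\phi(\Theta(\zeta))|\det D\Theta(\zeta)|\ge(1-C/L)\phi(\zeta)$ on the ball. A change of variables gives, for every Borel set $O$,
$$\mathbb P(\zeta\in O)\ge(1-C/L)\,\mathbb P(\Theta(\zeta)\in O,\ |\zeta|\le L).$$
Finally, $\mathbb P(|\zeta|>L)\le p/L^2\le1/L$. ∎

**Lemma A.6 (Normalisation).** *Fix a tame round and a subspace $E\subset\mathbb R^p$ with $\dim E\le dn$. There are a matrix $0\prec Q\preceq I$ and positive definite $d\times d$ matrices $\Gamma(x)$, with $\|\Gamma(x)\|\le\eta^{-3}$, such that*
$$U(x)=\Gamma(x)\Phi(x)\Pi_E^\perp Q^{1/2}$$
*has norm at most $1$, is $L$-Lipschitz on $\mathbb B$, and satisfies*
$$\iint\|U(x)U(y)^\top\|_F^2\,d\mu\,d\mu\le\frac{5d^2}{N},\qquad \int\|UU^\top-I_d\|_F^2\,d\mu\le d(\mathcal D+\eta).\tag{7}$$

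*Proof.* Write $\Phi_E=\Phi\Pi_E^\perp$. Over $0\prec Q\preceq I$, minimise
$$\int\log\det\big(\eta^6I+\Phi_EQ\Phi_E^\top\big)\,d\mu-\frac{5d}{N}\log\det Q .$$
The first term is bounded below and the second diverges as $Q$ becomes singular, so a minimiser exists. Put $\Gamma=(\eta^6I+\Phi_EQ\Phi_E^\top)^{-1/2}$. Then $UU^\top=I-\eta^6\Gamma^2$, so $\|U\|\le1$.

The map $Z\mapsto Z^{-1/2}$ is $\frac12\eta^{-9}$-Lipschitz on $\{Z\succeq\eta^6I\}$. By (5), $U$ has Lipschitz constant at most $\Lambda^3\eta^{-9}+\Lambda\eta^{-3}\le L$.

For a unit vector $v$, the matrices $Q^{1/2}(I-hvv^\top)Q^{1/2}$ with $0\le h<1$ are admissible. Differentiating at $h=0$ gives $\int|Uv|^2d\mu\le5d/N$. The matrix $\int U^\top U\,d\mu$ therefore has norm at most $5d/N$ and trace at most $d$. The first integral in (7) is the trace of its square, which proves the first bound.

Comparison with $Q=I$ gives
$$-\log\det Q\le\frac N5\log\frac{\eta^6+\Lambda^2}{\eta^6}\le\frac{8N}5\log\frac1\eta .$$
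So the span $E'$ of the eigenvectors of $Q$ with eigenvalue below $\eta^2$ has dimension at most $4N/5$. Hence $\dim(E+E')\le N$. Outside a set of $\mu$-mass at most $\mathcal D$, every unit vector $w$ then satisfies
$$w^\top\Phi_EQ\Phi_E^\top w\ge\eta^2\,\mathrm{dist}(\Phi^\top w,E+E')^2\ge\eta^4 .$$
At these points $\|UU^\top-I\|\le\eta^2$, and everywhere this norm is at most $1$. The second bound follows. ∎

For a matrix $X$ made of $n$ blocks of $d$ rows and a set $T\subset\{1,\dots,n\}$, let $X_T$ consist of the blocks indexed by $T$. Let $q(X)$ be the number of singular values of $X$ below $\eta^6$.

**Lemma A.7 (Selection).** *Suppose that $\|X\|\le\Lambda^2$ and $s_{\min}(X_{\{i,j\}})\ge\eta^6$ for all $i,j$. Then there is a set $S$ with $|S|\le3q(X)$ such that $s_{\min}(X_{S^c\cup\{i,j\}})\ge1/L$ for all $i,j$.*

*Proof.* Let $q=q(X)$. Let $\mathcal W\subset\mathbb R^{dn}$ be spanned by the left singular vectors of the $q$ small singular values. Regard the $dn$ coordinates as linear functionals on $\mathcal W$.

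Any family of such functionals contains at most $q$ members of which every member is a combination with coefficients in $[-1,1]$. Indeed, choose from the family a basis of its span with maximal volume, and use Cramer's rule.

Apply this to all the coordinates, and let $S_1$ be the set of blocks containing a chosen coordinate. Apply it to the coordinates outside $S_1$ to obtain $S_2$, and to those outside $S_1\cup S_2$ to obtain $S_3$. Put $S=S_1\cup S_2\cup S_3$.

Suppose a unit vector $w$ supported on $S^c\cup\{i,j\}$ has $|X^\top w|<\eta^{18}$. Its projection $w'$ onto $\mathcal W$ satisfies $|w-w'|\le\eta^{12}$. One of the disjoint sets $S_1,S_2,S_3$ misses $\{i,j\}$. On that set $w$ vanishes, so the coordinates of $w'$ there are at most $\eta^{12}$.

By construction, every coordinate of $w'$ on $S^c$ is then at most $q\eta^{12}$. So the part of $w$ outside $\{i,j\}$ has norm at most $n^2\eta^{12}$. It follows that
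$$|X^\top w|\ge\eta^6/2-\Lambda^2n^2\eta^{12}>\eta^{18},$$
a contradiction. ∎

### A.5 Proof of Theorem 4.1

*Step 1: the gap turns small noise into independent samples.* The law $\mathcal N(y,\delta^2I_d)$ has energy $C\delta^{-\alpha}$, and the uniform law on a unit segment has finite energy. By Lemma A.1(b), we can fix $g=\lceil C\log\Lambda\rceil\le n$ so that
$$\mathbb E\,W\big(F_*\mathcal N(y,\delta^2I_d),\mu\big)\le\sigma^4\quad\text{for every }y.$$

Let $T\subset\{1,\dots,n\}$. Suppose $(Y_j)_{j\in T}$ is Gaussian with covariance $\succeq\delta^2I$ and is independent of a round. Write $Y_j=Y_j'+\delta\xi_j$, where the $\xi_j$ are standard Gaussians independent of each other and of $Y'$. Given the round and $Y'$, couple each $F(Y_j)$ optimally with a point $x_j\sim\mu$, independently over $j$. This construction has three properties.

- **(R1)** Except with negligible probability, the round is tame, all $F(Y_j)$ and $x_j$ lie in $\mathbb B$, and $|F(Y_j)-x_j|\le\sigma^3$ for all $j$.
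- **(R2)** For any $T'\subset T$, given the round and $(Y_j)_{j\in T\setminus T'}$, the points $(x_j)_{j\in T'}$ are i.i.d. with law $\mu$.
- **(R3)** With probability at least $1-2n^{-4}$, the matrix with row blocks $\Phi(F(Y_j))$, $j\in T$, has $s_{\min}\ge\eta/(2\sqrt n)$.

Property (R1) follows from Markov's inequality and the fact that each $F(Y_j)$ is standard Gaussian. Property (R2) holds by construction.

For (R3), let $E_j$ be the row span of the blocks other than the $j$th. By (R2) and Proposition A.4, $s_{\min}(\Phi(x_j)\Pi^\perp_{E_j})\ge\eta$ for all $j$, except with probability $n^{-4}$. By (R1) and (5), the same holds at $F(Y_j)$ with $\eta/2$ in place of $\eta$. Hence
$$\Big|\sum_j\Phi(F(Y_j))^\top w_j\Big|\ge\frac\eta2\max_j|w_j|,$$
which gives (R3).

*Step 2: extracting noise from a block.* Put $V(z)=\sum_{i<j}|z_i-z_j|^{-\alpha}$. Lemma A.1(a) gives
$$P^tV\le\beta^tV+Cn^2,\qquad\pi_n(V)\le Cn^2.\tag{8}$$
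Start the chain at any $z$ with $V(z)\le n^6$, and divide the layers into consecutive rounds. In round $k$, let $y_1,\dots,y_n$ be the points entering the block. Let $X$ have row blocks $\Phi(y_j)$, and put $q_k=q(X)$.

Let $\Omega_k$ be the event that round $k$ is tame, all $y_j$ lie in $\mathbb B$, and the points entering the last layer of the round are $1/\Lambda$-separated. By (8) and Markov's inequality, separation fails with negligible probability. Hence so does $\Omega_k$.

On $\Omega_k$, the hypotheses of Lemma A.7 hold. The norm bound follows from (5). For the bound on pairs, let $x,x'\in\mathbb B$ be the positions of points $i\ne j$ as they enter the last layer. The last-layer component of $X_{\{i,j\}}^\top w$ is $w_ie(x)^\top+w_je(x')^\top$. An affine polynomial provides $b\in\mathbb R^M$ with
$$\langle b,e(x)\rangle=1,\qquad \langle b,e(x')\rangle=0,\qquad |b|\le\Lambda^3.$$
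So $|w_i|\le\Lambda^3|X_{\{i,j\}}^\top w|$, and likewise for $w_j$. Let $S$ be the set supplied by Lemma A.7.

Take an independent $\zeta\sim\mathcal N(0,I_p)$, and put $Y_j=H^{\sigma\zeta}(y_j)$. This amounts to changing the variance of $p$ independent coefficients in (1) from $1$ to $1+\sigma^2$. By Pinsker's inequality, the law of $Y$ is within $\sqrt p\,\sigma^2$ in TV of the true law after $k$ rounds. At negligible cost, we may therefore compute $\mathbb Eq_{k+1}$ by feeding $Y$ into round $k+1$.

Condition on the first $k$ rounds and assume $\Omega_k$. For $T=S^c\cup\{i,j\}$, apply Lemma A.5 with $f(\theta)=(H^\theta(y_l))_{l\in T}$, $b=f(0)$ and $A=X_T$. Its hypotheses follow from (5) and Lemma A.7. We conclude:

(†) For all $i,j$, the conditional law of $(Y_l)_{l\in S^c\cup\{i,j\}}$ is within $C/L$ in TV of a Gaussian law with covariance $\succeq\delta^2I$.

*Step 3: the expected corank halves.* Keep this conditioning. The symbols $F,\Phi,\mu,\mathcal D$ now refer to round $k+1$. Let $X'$ have row blocks $\Phi(F(Y_j))$. By (†), (R1) and (R3), with probability at least $1-3n^{-4}$ the round is tame, all $F(Y_j)$ lie in $\mathbb B$, and
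$$s_{\min}(X'_{S^c})\ge\eta/(2\sqrt n).\tag{9}$$
Condition (9) is vacuous if $S^c$ is empty.

Let $E$ be the row span of $X'_{S^c}$, and take $U$ from Lemma A.6. Set $U=0$ outside $\mathbb B$ and in rounds that are not tame. The function $U$ depends only on the round and on $(Y_l)_{l\in S^c}$. Let $\mathsf G$ be the Gram matrix with blocks $U(F(Y_i))U(F(Y_j))^\top$, for $i,j\in S$.

The $(i,j)$ block depends on $Y$ only through the indices $S^c\cup\{i,j\}$. To bound its contribution to $\mathbb E\|\mathsf G-I\|_F^2$, we may thus use the Gaussian law in (†). By (R1) and the Lipschitz bound on $U$, we may then replace $F(Y_i),F(Y_j)$ by $x_i,x_j$. The contribution is bounded, so both changes have negligible cost. Now (R2) and (7) give
$$\mathbb E\|\mathsf G-I\|_F^2\le\frac{5d^2|S|^2}N+Cn^{-4}.\tag{10}$$

At most $4\|\mathsf G-I\|_F^2$ eigenvalues of $\mathsf G$ lie below $1/2$. Take the span of the other eigenvectors, and apply to it the block diagonal matrix with blocks $\Gamma(F(Y_j))$. This gives a subspace $\mathcal V\subset\mathbb R^{d|S|}$, of codimension at most $4\|\mathsf G-I\|_F^2$, on which
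$$|\Pi_E^\perp X_S'^\top w_S|\ge\eta^3|w_S|/2 .$$

Let $w=(w_{S^c},w_S)$ with $w_S\in\mathcal V$. Projecting $X'^\top w$ onto $E^\perp$ gives $|w_S|\le2\eta^{-3}|X'^\top w|$. By (9),
$$|w_{S^c}|\le2\sqrt n\,\eta^{-1}\big(|X'^\top w|+\Lambda^2|w_S|\big).$$
Since $\Lambda^2\le1/\eta$, these bounds imply $|w|\le\eta^{-6}|X'^\top w|$. Therefore $q(X')\le4\|\mathsf G-I\|_F^2$.

On the exceptional events, use $q(X')\le dn$. Since $|S|^2\le3nq_k$, removing the conditioning in (10) gives
$$\mathbb Eq_{k+1}\le\frac{60d^2n}{N}\,\mathbb Eq_k+Cn^{-3}\le\tfrac12\mathbb Eq_k+Cn^{-3}.$$
For $K=\lceil4\log_2n\rceil+1$, it follows that $\mathbb P(q_K\neq0)\le Cn^{-3}$.

*Step 4: forgetting the initial state.* On $\Omega_K\cap\{q_K=0\}$ the set $S$ is empty. By (†), we may replace the conditional law of the whole vector $Y$ by a Gaussian with covariance $\succeq\delta^2I$. Run round $K+1$ and construct $x_1,\dots,x_n$ as in Step 1. Perturb the block of this round by an independent $\sigma\zeta'$, again at negligible cost.

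Given everything except $\zeta'$, apply Lemma A.5 with
$$f(\theta)=\big(H^\theta(F(Y_j))\big)_j,\qquad b=\big(H^0(x_j)\big)_j,\qquad A=\big(\Phi(x_j)\big)_j .$$
By (5), (R1) and (R3), its hypotheses hold with probability at least $1-3n^{-4}$. So the law of the output is within $Cn^{-4}$ of the law $\rho_n$ of $b+\sigma A\zeta'$.

The law $\rho_n$ is determined by one round, $n$ conditionally independent samples from its measure $\mu$, and $\zeta'$. It depends neither on $z$ nor on the first $K$ rounds. Put $t_n=(K+1)(g+m)$, so that $t_n\le Cn^{1/(d+1)}(\log n)^3$. We have proved
$$\|P^{t_n}(z,\cdot)-\rho_n\|_{\rm TV}\le Cn^{-3}\qquad\text{whenever }V(z)\le n^6.\tag{11}$$

*Step 5: iteration.* Following [13], use the cost
$$\mathsf d(z,z')=\mathbf 1_{z\ne z'}\big(1+n^{-4}(V(z)+V(z'))\big).$$
Couple $P^{t_n}(z,\cdot)$ and $P^{t_n}(z',\cdot)$ maximally, where $z\ne z'$. If $V(z)+V(z')\le n^6$, then (8) and (11) bound the expected new cost by
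$$Cn^{-3}+\beta^{t_n}n^2+Cn^{-2}\le1/n.$$
Otherwise $\mathsf d(z,z')\ge n^2$, and (8) bounds the expected new cost by $2+\beta^{t_n}\mathsf d(z,z')\le\mathsf d(z,z')/n$. In both cases the cost contracts by a factor $1/n$.

Now let $z$ be any tuple of distinct points. After
$$t_0=\big\lceil\alpha\log(1/\Delta(z))/\log(1/\beta)\big\rceil$$
layers, (8) gives $\mathbb EV\le Cn^2$. The expected cost against a stationary copy is then at most $2$. Hence, for every $j\ge0$,
$$\|P^{t_0+jt_n}(z,\cdot)-\pi_n\|_{\rm TV}\le2n^{-j}.$$
Taking $j=\lceil\log(2/\varepsilon)/\log n\rceil$ proves the theorem for $n\ge n_0(d,r)$.

For $n<n_0$, add points, each at distance at least $1$ from all the others, until there are $n_0$ of them. This leaves $\Delta$ unchanged. Apply the bound for $n_0$ and take marginals, using consistency of the laws $\pi_n$. ∎

### A.6 Proof of Theorem 4.2

*Proof of (i).* By enlarging $C$ we may assume $n$ is large. By monotonicity it suffices to treat $t=\lfloor n^{1/(d+1)}(\log n)^{1/3}\rfloor$. By translation invariance we may assume that all $z_j$ lie in $\mathbb B$. Put $k=\lfloor n^{1/(d+1)}(\log n)^{-1/2}\rfloor$. Then
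$$tk^d=o(n),\qquad t\log\log n=o(k\log n).\tag{12}$$

Let $G^{(k)}$ be the part of (1) with $|\mathbf a|\le k$. Since $\sum_{|\mathbf a|=j}e_{\mathbf a}(x)^2\le(|x|/r)^{2j}/j!$, Cauchy–Schwarz gives
$$\mathbb E\sup_{\mathbb B}|G-G^{(k)}|\le\sum_{j>k}\sqrt{d(j+1)^d}\,\frac{(r^{-1}\log n)^j}{\sqrt{j!}}\le h^3,\qquad h:=e^{-ck\log n},$$
for a small constant $c$. Except with negligible probability, each of the $t$ layers is therefore tame, has truncation error at most $h^2$ on $\mathbb B$, and has all retained coefficients bounded by $n$.

Sort such realisations into classes by rounding the retained coefficients to multiples of $h^2/n$. By (12), the number of classes is at most
$$(3n^2/h^2)^{Ctk^d}=h^{-o(n)}.$$
For two realisations in one class, corresponding layers differ by at most $3h^2$ on $\mathbb B$. Tame layers preserve $\mathbb B$ and are $C\log n$-Lipschitz there. By (12), the two compositions differ on $\mathbb B$ by at most
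$$3h^2t(C\log n)^t\le h.$$
So $P^t(z,\cdot)$ gives all but negligible mass to a deterministic set $O$ that is a union of $h^{-o(n)}$ products of $n$ balls of radius $h$.

On the other hand, $\mathbb E\,\mathcal I(\mathsf M)=\int|x-y|^{-\alpha}d\pi_2\le C$. Thus $\mathcal I(\mathsf M)\le n$ with probability at least $1-C/n$. On this event, every ball $B$ of radius $h$ satisfies
$$\mathsf M(B)^2\le n(2h)^\alpha\le h^{\alpha/2}.$$
Therefore $\pi_n(O)\le C/n+h^{\alpha n/4-o(n)}$, which proves (i).

*Proof of (ii).* We may assume $\Delta=\Delta(z)<1$. Follow a closest pair of inputs. Since $1-e^{-u}\le u$, its distance satisfies
$$\mathbb Ev_t^2\le(d/r^2)^t\Delta^2\le\Delta\qquad\text{for }t\le c\log(1/\Delta).$$
So $v_t\le\Delta^{1/4}$ with probability at least $1-\Delta^{1/2}$. Under $\pi_n$, the same event has probability at most $C\Delta^{\alpha/4}$, by Lemma A.1(a). ∎
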